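\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{Deterministic Monotone Submodular Maximization over Matroid Bases
with Additive Violation of Sparse Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

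\begin{abstract}
We maximize a non-negative monotone submodular function over the bases of a
matroid, subject to arbitrarily many two-sided linear constraints. For every
fixed $\eps>0$ we give a deterministic polynomial-time algorithm with ratio
$1-1/e-\eps$ that violates each linear constraint by at most
$2\alpha_1+O(\alpha_2\eps^{-1}\log(1/\eps))$. Here $\alpha_p$ is the largest
$\ell_p$ norm of a column of the constraint matrix. The violation does not
otherwise depend on the number of elements, the number of constraints or the
right-hand sides. For degree-bounded spanning trees it is
$O(\eps^{-1}\log(1/\eps))$. The algorithm combines a new split procedure with
a deterministic rounding procedure for the extended multilinear extension. The
rounding also applies to non-monotone functions, with an additive loss. Its
dependence on $\eps$ is optimal up to logarithmic factors: keeping a $1-\eps$
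fraction of the multilinear value can force a violation of $\Omega(1/\eps)$
when every element lies in $O(\log(1/\eps))$ constraints.
\end{abstract}

\section{Introduction}

A function $f:2^\N\to\mathbb R$ on an $n$-element ground set is
\emph{submodular} if the marginal value $f(u\mid S)=f(S+u)-f(S)$ does not
increase as $S\subseteq\N-u$ grows. It is \emph{monotone} if all marginal
values are non-negative. Under a matroid constraint, a non-negative monotone
submodular function can be maximized within $1-1/e$ by optimizing and then
rounding its multilinear extension~\cite{CCPV}. No larger constant is possible
with polynomially many value queries~\cite{NW}. The same method handles a fixed
number of knapsack constraints~\cite{KST}, also together with a
matroid~\cite{CVZ}. These algorithms are randomized, because they estimate the
extension by sampling.

Deterministic algorithms have recently caught up in the basic cases.
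Buchbinder and Feldman obtained $1-1/e-\eps$ for a matroid~\cite{BF24} and
introduced the \emph{extended multilinear extension} (EME), which can be
evaluated exactly on vectors of small support~\cite{BF25}. Chen, Gao, Lin, Sun
and Zhang~\cite{CGLSZ} carried this framework to a knapsack constraint and asked
for a deterministic rounding procedure for several knapsacks. Their later
work~\cite{CGLSZ2} approaches the optimal non-monotone ratio deterministically
for a matroid, and for a fixed number of knapsacks by a reduction to partition
matroids.

Much richer constraints can be handled when the objective is linear. Iterated
rounding finds a spanning tree of optimal cost that misses each degree bound by
at most one~\cite{SL}. For a general matroid with upper and lower bounds on sets,
each element lying in at most $\Delta$ sets, the error is
$2\Delta-1$~\cite{KLS}; see~\cite{BLRT} for weighted constraints. As in the
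Beck--Fiala theorem~\cite{BeckFiala}, the number of constraints plays no role.
Such guarantees can be combined with concentration for linear
functions~\cite{BN,Bansal}.

For a submodular objective, swap rounding~\cite{CVZ} gives errors of Chernoff
type, which grow with the number of constraints and with the right-hand sides.
The case $\Delta=1$ has been studied as fair matroid submodular
maximization~\cite{ETNV,MST}. Without any violation it already contains
submodular maximization over bipartite perfect matchings~\cite{CRSVZ}, where the
multilinear relaxation has a polynomial integrality gap~\cite{ETNV}. This leads
to the following question.

\medskip
\emph{Can a deterministic algorithm reach the ratio $1-1/e-\eps$ under a matroid
and an unbounded number of knapsack constraints, with an additive error like
that of iterated rounding?}

\paragraph{Our Contribution.}
Let $\M$ be a matroid on $\N$ with base polytope $\B$, and let
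$A\in\mathbb Q^{d\times\N}$ have entries of either sign. We consider
\[
\max\{f(S): S\text{ is a base of }\M,\ \underline b\le A\one_S\le\overline b\}.
\]
Write $\alpha_p$ for the largest $\ell_p$ norm of a column of $A$. We assume that
$\mathcal P=\{x\in\B:\underline b\le Ax\le\overline b\}$ is non-empty. Our
benchmark $\OPT^+$ is the maximum of $\E f(O)$ over all random bases $O$ with
$\E\one_O\in\mathcal P$. It is at least the value of every feasible base.

\begin{theorem}\label{thm:main}
Let $f$ be non-negative, monotone and submodular, and let $\eps\in(0,1/2)$. A
deterministic algorithm returns a base $S$ with
$f(S)\ge(1-1/e-\eps)\OPT^+$ that violates each linear constraint by at most
\[
2\alpha_1+O\!\left(\alpha_2\,\eps^{-1}\log(1/\eps)\right).
\]
It makes $n^{\mathrm{poly}(1/\eps)}$ value queries and runs in polynomial time
for fixed $\eps$.
\end{theorem}

\begin{corollary}\label{cor:main}
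Let $f$ be as above, and let $A$ have entries in $[0,1]$ and at most $\Delta$
non-zero entries per column. There is a bound
$\Gamma=2\Delta+O(\sqrt\Delta\,\eps^{-1}\log(1/\eps))$ such that, for fixed
$\eps$, each of the following can be found deterministically in polynomial time.
\begin{enumerate}
\item A $(1-1/e-\eps)$-approximate base, or independent set, with additive
violation $\Gamma$. This covers degree-bounded spanning trees $(\Delta=2)$ and
fair matroid submodular maximization $(\Delta=1)$.
\item A $(1-1/e-2\eps)$-approximate independent set with no violation, if there
are only upper bounds and all of them are at least $\Gamma/\eps$.
\end{enumerate}
\end{corollary}

The algorithm optimizes and then rounds, as in~\cite{BF25,CGLSZ}, but both steps
need new tools. The split procedure of~\cite{BF25} selects elements one at a time,
so that it can check each marginal value. Under two-sided constraints, raising one
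coordinate may force many others to move. We show that some coordinate can be
raised while the others move little in Hellinger distance. A random walk proves
that such a move exists, and a convex program finds one that is at least as good.

The rounding step works with a \emph{grouped extension} $F_\G$. For a partition
$\G$ of $\N$, each group draws its own independent uniform threshold in $[0,1]$.
The set $R(x)$ contains $u$ if $x_u$ is at least the threshold of its group, and
$F_\G(x)=\E f(R(x))$. Singleton groups give the multilinear extension.

\begin{theorem}\label{thm:round}
Let $f$ be non-negative and submodular, let $x\in\B$ and $\eps\in(0,1/2)$, and
let $\G$ have $k$ groups. A deterministic algorithm returns a base $S$ with
\[
\|A(\one_S-x)\|_\infty\le2\alpha_1+O\!\left(\alpha_2\,\eps^{-1}\log(1/\eps)\right),
\qquad
f(S)\ge F_\G(x)-\eps\max_{T\subseteq\supp(x)}f(T).
\]
If $f$ is monotone, the value guarantee can be replaced by
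$f(S)\ge(1-\eps)F_\G(x)$ together with $f(S)\ge f(\{u\})$ for every non-loop $u$.
The algorithm makes $(n+1)^k\,\mathrm{poly}(n/\eps)$ value queries and runs in
polynomial time for fixed $k$ and $\eps$.
\end{theorem}

Every EME vector of constant support is dominated by a grouped extension with
constantly many groups (Section~\ref{sec:pre}). Theorem~\ref{thm:round} therefore
gives a rounding procedure of the kind requested in~\cite{CGLSZ}, up to the stated
errors, for any number of knapsacks together with a matroid. Its dependence on
$\eps$ is nearly optimal.

\begin{theorem}\label{thm:lower}
For every sufficiently small $\eps>0$ there are a non-negative monotone submodular
function $f$ on $O(\eps^{-2})$ elements and a $0/1$ matrix $A$ with
$O(\log(1/\eps))$ ones per column such that the following holds. If $F$ is the
multilinear extension and $x=\frac12\one$, then every set $S$ with
$f(S)\ge(1-\eps)F(x)$ has $\|A(\one_S-x)\|_\infty=\Omega(1/\eps)$.
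\end{theorem}

This is a lower bound for rounding. It does not rule out a smaller violation in
Theorem~\ref{thm:main} by other methods.

\begin{table}[ht]
\centering\small
\caption{A matroid with $d$ constraints that have $0/1$ coefficients, column
sparsity $\Delta$ and right-hand sides at most $b$. Randomized ratios hold in
expectation, and the violation in the third row holds with high probability.}
\medskip
\begin{tabular}{lllll}
\hline
Objective & Ratio & Violation & Type & Reference\\
\hline
Linear & $1$ & $2\Delta-1$ & Deterministic & \cite{KLS}\\
Monotone, $d=0$ & $1-1/e-\eps$ & none & Deterministic & \cite{BF24}\\
Monotone & $1-1/e-\eps$ & $O(\sqrt{b\log d}+\log d)$ & Random & \cite{CVZ}\\
Monotone, $\Delta=1$ & $0.499\eps$ & $\eps b$ in expectation & Random & \cite{MST}\\
Monotone & $1-1/e-\eps$ & $2\Delta+O(\sqrt\Delta\,\eps^{-1}\log\frac1\eps)$
 & Deterministic & \textbf{This paper}\\
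\hline
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:pre} collects basic facts. Section~\ref{sec:opt} gives the
optimization step. Section~\ref{sec:round} gives the rounding step and proves
Theorems~\ref{thm:main} and~\ref{thm:round}. Section~\ref{sec:lower} proves
Theorem~\ref{thm:lower}, and Section~\ref{sec:conc} lists open questions.

\section{Preliminary}\label{sec:pre}

We access $f$ through a rational value oracle and $\M$ through an independence
oracle. We delete loops and scale $A$ so that $\alpha_2\le1$. We write
$y(S)=\sum_{u\in S}y_u$, $t_+=\max\{t,0\}$ and $\rho(t)=t(1-t)$. The norm
$\|\cdot\|$ is Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

The following can be done deterministically in polynomial
time~\cite{GLS,Schrijver}: minimizing a submodular function; linear optimization
over $\B$ intersected with explicit linear constraints; and maximizing an explicit
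concave piecewise quadratic function over such a polytope to any prescribed
additive accuracy.

\paragraph{Polytope of Constraints.}
For $y\in\B$, take a maximal chain of sets whose rank constraints are tight. Its
successive differences partition $\N$ into \emph{components} $C$, and each $y(C)$
is an integer. By uncrossing, the minimal face of $\B$ containing $y$ is parallel
to $\{z:z(C)=0\text{ for all }C\}$. In particular, each integral coordinate is a
component by itself.

For a center $x\in\B$ and $D\ge1$, define
\[
K(x,D)=\{y\in\B:\|A(y-x)\|_\infty\le D\},\qquad Q(y)=\|A(y-x)\|^2 .
\]
Row $i$ is \emph{tight} at $y$ if $|A_i(y-x)|=D$. The number $r(y)$ of tight rows
satisfies
\begin{equation}\label{eq:tight}
r(y)\le Q(y)/D^2 .
\end{equation}
The minimal face of $K(x,D)$ containing $y$ is parallel to
\[
\LL(y)=\{z: z(C)=0\text{ for all components }C,\ A_iz=0\text{ for all tight rows }i\}.
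\]
A feasible move along $\LL(y)$ never increases $\dim\LL(y)$. A move that cannot be
extended decreases it.

The next lemma is the standard argument of~\cite{BeckFiala,KLS,BLRT}.

\begin{lemma}\label{lem:linear}
Given $y\in\B$ and $c\in\mathbb Q^\N$, one can find in polynomial time a base $S$
with $c(S)\ge c\cdot y$ and $\|A(\one_S-y)\|_\infty\le2\alpha_1$.
\end{lemma}
\begin{proof}
Let $X\ne\emptyset$ be the set of fractional coordinates. Their components have
size at least two, so the current face of $\B$ has dimension at least $|X|/2$.
Fewer than $|X|/2$ rows have $\sum_{u\in X}|A_{iu}|>2\alpha_1$. Hence some
$z\neq0$ parallel to the face preserves these rows and has $c\cdot z\ge0$. Move
along $z$ to a smaller face and repeat. Once a row is no longer preserved, it
changes by at most $2\alpha_1$ in total.
\end{proof}

\paragraph{Grouped Extension.}
We write $F^h_\G(y)=\E h(R(y))$ when the function $h$ must be named. Order each
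group by non-increasing $y_u$, breaking ties by index. Let $G(u)$ be the group of
$u$, and let $\Pre(u)$ be the set of its predecessors in that group. The set $R(y)$
meets each group in a prefix, so $(n+1)^k$ queries evaluate $F_\G^h(y)$ exactly.

An EME vector with support size $s$ selects each of $s$ given sets independently
and evaluates $f$ on their union. Let $x$ be its vector of marginals, and let $\G$
consist of the at most $2^s$ atoms generated by these sets. For a submodular
function, the multilinear extension at the marginals is at least the EME
value~\cite[Lemma~3.4]{BF25}. Applying this to the function induced on the atoms
shows that $F_\G(x)$ is at least the EME value.

\begin{lemma}\label{lem:taylor}
Let $h$ be submodular, and suppose that the marginal values of each element lie in
an interval of length $w$. For $y\in[0,1]^\N$ put
$g_u=\E\,h(u\mid\Pre(u)\cup(R(y)\setminus G(u)))$. For $u,v$ in different groups put
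\[
H_{uv}=\E[h(u\mid X+v)-h(u\mid X)],\qquad
X=\Pre(u)\cup\Pre(v)\cup\bigl(R(y)\setminus(G(u)\cup G(v))\bigr),
\]
and put $H_{uv}=0$ otherwise. Then $H$ is symmetric with entries in $[-w,0]$, and
the following hold whenever $y+z\in[0,1]^\N$.
\begin{enumerate}
\item[(a)] $\sum_v\rho(y_v)H_{uv}^2\le w^2/4$ for every $u$.
\item[(b)] $F^h_\G(y+z)\ge F^h_\G(y)+g\cdot z-w\|z\|_1^2$.
\item[(c)] If $y+z$ is non-increasing along the same orders, then
$F^h_\G(y+z)\ge F^h_\G(y)+g\cdot z+\frac12z^\top Hz-w\|z\|_1^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Second differences of $h$ are symmetric and lie in $[-w,0]$.

(a) The variable $Z=h(u\mid\Pre(u)\cup(R(y)\setminus G(u)))$ has variance at most
$w^2/4$. Let $\theta_G$ be the threshold of a group $G$. Telescoping along $G$ gives
\[
\E[Z\mid\theta_G]=\text{const}+\sum_{v\in G}H_{uv}\one[\theta_G\le y_v].
\]
The indicators have non-negative covariances and the coefficients have one sign.
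So this variable has variance at least $\sum_{v\in G}\rho(y_v)H_{uv}^2$. The
thresholds are independent, so Bessel's inequality gives
$\sum_G\Var(\E[Z\mid\theta_G])\le\Var(Z)$.

(b) Replace $y$ by $y+z$ one group at a time. Given the outcome $X$ of the other
groups, the expected value is a Lov\'asz extension in the current group. It is
convex, with subgradient $(h(u\mid\Pre(u)\cup X))_u$ at $y$. The earlier
replacements change $X$ with probability at most $\|z\|_1$. Hence each expected
subgradient entry is within $w\|z\|_1$ of $g_u$.

(c) On the region where the orders are fixed, $F^h_\G$ is a polynomial that is
affine in each group. Its gradient and Hessian at $y$ are $g$ and $H$. Each
non-zero third derivative is an expected difference of two second differences, so
it has absolute value at most $w$. Taylor's theorem gives the claim.
\end{proof}

\section{Optimization}\label{sec:opt}

This section computes a nearly feasible point whose grouped extension is large and
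has $\mathrm{poly}(1/\eps)$ groups. Throughout, $\eps\le1/8$. In the first two
subsections $x\in\B$ is fixed and $K=K(x,1)$.

\subsection{Raising One Element}

The next lemma gives points $y^u$ in which, on average, coordinate $u$ is at least
of order $\tau$, while the squared disturbance elsewhere is of order $\tau^2$. The
proof uses a walk that stays on tight constraints, as in~\cite{LM,BN}, and the
conditioning operation of lift-and-project methods~\cite{LS}. The algorithm never
runs this walk.

\begin{lemma}\label{lem:jump}
Let $y\in K$, let $U\subseteq\supp(y)$ satisfy $P:=y(U)>Q(y)$, and let
$0<\tau\le1/16$. There are points $y^u$, $u\in U$, in the minimal face of $K$
containing $y$, such that $y^u_u\ge y_u$ and
\begin{align}
\sum_{u\in U}y_u\,y^u_u&\ge\tau P/4,\label{eq:j1}\\
\sum_{u\in U}y_u\sum_{v\ne u}\bigl(\sqrt{y^u_v}-\sqrt{y_v}\bigr)^2&\le16\tau^2P,\label{eq:j2}\\
\sum_{u\in U}y_u\,\|A(y^u-y)\|^2&\le4\tau^2P.\label{eq:j3}
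\end{align}
\end{lemma}
\begin{proof}
\emph{A covariance matrix.} Fix $Y\in K$ and let $V=\diag(Y)$. Let $I_U$ be the
coordinate projection onto $U$. Let $\Pi$ be the orthogonal projection onto the
span of the vectors $V^{1/2}\one_C$, where $C$ ranges over the components of $Y$,
and put $J=(I-\Pi)I_U$. Let $\Pi'$ be the orthogonal projection onto the span of
the vectors $(A_iV^{1/2}J)^\top$ for the rows $i$ tight at $Y$. Define
\[
\Xi=J(I-\Pi')J^\top-I_U,\qquad \Sigma=V^{1/2}(I_U+\Xi)V^{1/2}.
\]
The columns $s_1,\dots,s_n$ of $V^{1/2}J(I-\Pi')$ lie in $\LL(Y)$, and
$\Sigma=\sum_is_is_i^\top$.

A non-zero column of $V^{1/2}J$ has the form
$\sqrt{Y_u}\,(\mathbf e_u-V\one_C/Y(C))$ with $u\in U\cap C$. Its $\ell_1$ norm is
at most $2\sqrt{Y_u}$. Since $J$ has operator norm at most one and $\alpha_2\le1$,
\begin{equation}\label{eq:cov}
\Sigma\preceq V,\qquad \tr(A\Sigma A^\top)\le4Y(U).
\end{equation}
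A component of positive mass has $Y(C)\ge1$. Therefore
$\|\Pi I_U\|_F^2=\sum_{u\in U}\Pi_{uu}\le Y(U)$. From
$\Xi=-\Pi I_U-(I-\Pi)I_U\Pi-J\Pi'J^\top$ and~\eqref{eq:tight} we get
\begin{equation}\label{eq:xi}
\|\Xi\|_F^2\le\bigl(2\sqrt{Y(U)}+\sqrt{r(Y)}\bigr)^2\le5\bigl(Y(U)+Q(Y)\bigr).
\end{equation}

\emph{The walk.} Choose $\sigma>0$ so that $\tau/\sigma$ is an integer and
$2n^3\sigma\le\tau P/4$. Start at $Y=y$ and make $\tau/\sigma$ steps. Each step
moves to a uniformly random one of the $2n$ points $Y\pm\sqrt{n\sigma'}\,s_i$,
where $\sigma'\le\sigma$ is maximal subject to all these points lying in $K$. This
is a martingale whose increments have conditional covariance $\sigma'\Sigma$. A
step with $\sigma'<\sigma$ lowers $\dim\LL(Y)$ with probability at least $1/(2n)$.
So the expected number of such steps is at most $2n^2$.

By~\eqref{eq:cov}, the covariance matrix $\Omega$ of $Y$ satisfies, at all times,
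\begin{equation}\label{eq:omega}
\Omega\preceq\tau\diag(y),\qquad\tr(A\Omega A^\top)\le4\tau P.
\end{equation}
Thus $\E Q(Y)\le Q(y)+4\tau P\le2P$, and~\eqref{eq:xi} gives
$\E\|\Xi\|_F^2\le16P$ at every step. Using the final $Y$, define
\[
y^u=\E[Y_uY]/y_u .
\]
This is a convex combination of points in the minimal face of $y$. Jensen's
inequality gives $y_u^u\ge y_u$.

\emph{Proof of~\eqref{eq:j1}.} The left side is the final value of
$\sum_{u\in U}\E Y_u^2$, which is non-decreasing in time. Suppose it stays below
$\tau P/4$. By Cauchy--Schwarz, every step then has
\[
\E\sum_{u\in U}\Sigma_{uu}=P+\E\sum_{u\in U}Y_u\Xi_{uu}
\ge P-\sqrt{\tau P/4}\cdot4\sqrt P\ge P/2 .
\]
Since $\tr\Sigma\le n$, the total increase is at least
$\tau P/2-2n^3\sigma\ge\tau P/4$, a contradiction.

\emph{Proof of~\eqref{eq:j2}.} For $u\ne v$ let $M_{uv}=\E[Y_uY_v]$. One step
changes $M_{uv}$ by $\E[\sigma'\sqrt{Y_uY_v}\,\Xi_{uv}]$, which has absolute value
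at most $\sigma\sqrt{M_{uv}}\,(\E\Xi_{uv}^2)^{1/2}$. So it changes $\sqrt{M_{uv}}$
by at most $\sigma(\E\Xi_{uv}^2)^{1/2}$. The vector $(\sqrt{M_{uv}})_{u\ne v}$
therefore moves by at most $4\sigma\sqrt P$ per step, and by at most $4\tau\sqrt P$
in total. It remains to note that
$y_u(\sqrt{y_v^u}-\sqrt{y_v})^2=(\sqrt{M_{uv}}-\sqrt{y_uy_v})^2$.

\emph{Proof of~\eqref{eq:j3}.} We have $y^u-y=\Omega\mathbf e_u/y_u$, and $\Omega$
is supported on $\supp(y)$. There, \eqref{eq:omega} gives
$\Omega\diag(y)^{-1}\Omega\preceq\tau\Omega$. Hence the left side is at most
$\tau\tr(A\Omega A^\top)\le4\tau^2P$.
\end{proof}

\subsection{Split Algorithm}

Let $g$ be monotone and submodular, with $g(\emptyset)=0$ and $g(\{v\})\le\Lambda$
for all $v$, where $\Lambda>0$. Put $\delta=\eps^3/40000$ and
$\ell=\lceil4/\delta\rceil$. As in~\cite{BF25}, the algorithm builds disjoint sets
$T_1,\dots,T_\ell$. Every element is \emph{open}, \emph{picked} or \emph{closed}.
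An open element has weight $m_v=\max_jg(v\mid T_j)$. Its weight is frozen when it
stops being open.

We value an open element through a smoothed version of $\min\{y_v,x_v\}$. Define
$\varphi_v$ by
\[
\varphi_v(0)=0,\qquad
\varphi_v'(t)=(1-\eps)\min\Bigl\{1,\frac{(x_v-t)_+}{\eps x_v}\Bigr\},
\]
with $\varphi_v=0$ if $x_v=0$. This function is concave, and its maximum is
$\varphi_v(x_v)\ge(1-2\eps)x_v$. For $s,t\ge0$,
\begin{equation}\label{eq:bregman}
\varphi_v(s)+\varphi_v'(s)(t-s)-\varphi_v(t)\le\frac8\eps(\sqrt t-\sqrt s)^2 .
\end{equation}
To see this, assume $x_v>0$. If $s,t\le4x_v$, the left side is at most
$(t-s)^2/(2\eps x_v)$, which suffices. If $s,t\ge x_v$, it is zero. Otherwise the
larger of $s,t$ exceeds four times the smaller, and the left side is at most
$|t-s|\le3(\sqrt t-\sqrt s)^2$.

The algorithm keeps a threshold $w$ that bounds all open weights. Its potential is
the concave, continuously differentiable function
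\[
\Phi(y)=\sum_{u\text{ picked}}m_uy_u+\sum_{v\text{ open}}m_v\varphi_v(y_v)
-\sum_{v\in\N}m_v\varphi_v(x_v)-2wQ(y).
\]
For an open $u$, let $\Phi^u(y)=\Phi(y)+m_u(y_u-\varphi_u(y_u))$. This is the
potential just after $u$ is picked, before the other weights are updated.

\begin{algorithm}[ht]
\caption{\textsc{BalancedSplit}$(g,x)$}\label{alg:split}
$T_1,\dots,T_\ell\gets\emptyset$, $w\gets\Lambda$, and all elements are open\;
\While{$w>\eps\Lambda/n$}{
 $U\gets\{v\text{ open}:m_v>w/2\}$\;
 Estimate $\max_K\Phi$, and $\max_K\Phi^u$ for each $u\in U$, within $\delta w/8$\;
 \eIf{\rm the estimate for some $\Phi^u$ exceeds that for $\Phi$ by at least $\delta w/2$}{
  Pick $u$, add it to a set $T_j$ with $g(u\mid T_j)=m_u$, and update the open weights\;
 }{
  Close all elements of $U$ and set $w\gets w/2$\;
 }
}
\Return $T_1,\dots,T_\ell$, $m$, and a maximizer $y\in K$ of $\sum_{u\text{ picked}}m_uy_u$\;
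\end{algorithm}

\begin{lemma}\label{lem:progress}
If $y$ maximizes $\Phi$ over $K$ and $y(U)>Q(y)$, then
$\max_K\Phi^u\ge\Phi(y)+\delta w$ for some $u\in U$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:jump} to $U\cap\supp(y)$ with $\tau=\eps^2/2176$. By
optimality, $\nabla\Phi(y)$ is orthogonal to $\LL(y)$, and hence to each $y^u-y$.
Since $y^u_u\ge y_u$ and $\varphi_u'\le1-\eps$,
\[
y^u_u-\varphi_u(y_u)-\varphi_u'(y_u)(y^u_u-y_u)\ge\eps y^u_u .
\]
Expand the other terms of $\Phi^u$ around $y$ and use~\eqref{eq:bregman}. This gives
\[
\Phi^u(y^u)-\Phi(y)\ge\frac{\eps w}2y^u_u
-\frac{8w}\eps\sum_{v\ne u}\bigl(\sqrt{y^u_v}-\sqrt{y_v}\bigr)^2-2w\|A(y^u-y)\|^2 .
\]
Average over $u$ with weights $y_u/y(U)$. By \eqref{eq:j1}--\eqref{eq:j3}, the
average is at least $w(\eps\tau/8-136\tau^2/\eps)=w\eps\tau/16\ge\delta w$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $g_0=\min_jg(T_j)$ at the end of Algorithm~\ref{alg:split}. Then
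$m\in[0,\Lambda]^\N$, and
\begin{enumerate}
\item[(a)] $g(S)\ge m(S)$ whenever $S$ is contained in one $T_j$;
\item[(b)] $g(S)\le g_0+m(S)$ for every $S\subseteq\N$;
\item[(c)] $\sum_j\sum_{u\in T_j}m_uy_u\ge(1-2\eps)(g_0+m\cdot x)-\eps\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
The weights in $T_j$ are its successive marginal values. This gives
$g(T_j)=m(T_j)$ and, by submodularity, (a). At the end, $g(v\mid T_j)\le m_v$ for
all $v$ and $j$. Hence $g(S)\le g(S\cup T_j)\le g(T_j)+m(S)$, which gives (b).

For (c), follow $\max_K\Phi$. Initially it is at least $\Phi(x)=0$. Picking $u$
raises it by at least $\delta w/4\ge\delta m_u/4$. Lowering an open weight cannot
decrease it, because $\varphi_v(y_v)\le\varphi_v(x_v)$.

When $U$ is closed, no $u\in U$ offers a true gain of $\delta w$. By
Lemma~\ref{lem:progress}, a maximizer $y'$ of $\Phi$ then has $y'(U)\le Q(y')$.
Closing $U$ lowers $\Phi(y')$ by at most $wy'(U)$, and halving $w$ raises it by
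$wQ(y')$. So the maximum does not decrease.

At termination, therefore, $\max_K\Phi\ge\frac\delta4\sum_jg(T_j)\ge g_0$. The sum
over open elements in $\Phi$ is at most $nw\le\eps\Lambda$. The returned point thus
has value at least $g_0+\sum_vm_v\varphi_v(x_v)-\eps\Lambda$, which implies (c).
\end{proof}

The algorithm has $O(n+\log(n/\eps))$ iterations. Each solves at most $n+1$ convex
programs, and these require no value queries.

\subsection{Deterministic Continuous Greedy}

Let $f$ be as in Theorem~\ref{thm:main} and put $\Lambda=\max_uf(u\mid\emptyset)$.
We assume $\Lambda>0$, since otherwise $f$ is constant and Lemma~\ref{lem:linear}
suffices. Let $O$ be a random base attaining $\OPT^+$, and let $x^*=\E\one_O$. We
first choose the center of the split.

\begin{lemma}\label{lem:center}
For $g$ as above, one of $O(n^2/\eps^2)$ deterministic calls to
Algorithm~\ref{alg:split}, all with centers in $\mathcal P$, satisfies
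\[
\sum_j\sum_{u\in T_j}m_uy_u\ge(1-2\eps)\E g(O)-2\eps\Lambda .
\]
\end{lemma}
\begin{proof}
Let $m^t$ be the weights returned by call $t$. Put $\eta=\eps/(4n\Lambda)$ and
$t_0=\lceil8n^2/\eps^2\rceil$. Let $\hat x^t$ maximize
$\eta\sum_{s<t}m^s\cdot x-\frac12\|x\|^2$ over $\mathcal P$. The regret bound for
follow-the-regularized-leader~\cite{SS} states that
\[
\sum_{t\le t_0}m^t\cdot(x^*-\hat x^t)\le\frac{\|x^*\|^2}{2\eta}+\eta\sum_{t\le t_0}\|m^t\|^2 .
\]
The right side is at most $t_0\eps\Lambda/2$. By strong concavity we can compute
$x^t\in\mathcal P$ with $\|x^t-\hat x^t\|_1\le\eps/2$, and we use it as the center
of call $t$. Some call then has $m^t\cdot x^t\ge m^t\cdot x^*-\eps\Lambda$. For this
call, Lemma~\ref{lem:split}(b) gives $g_0+m^t\cdot x^*\ge\E g(O)$. Now apply
Lemma~\ref{lem:split}(c).
\end{proof}

The outer loop follows~\cite{BF25}. It has $L=\lceil\ell/\eps\rceil$ rounds and
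describes independent random sets $R^1,\dots,R^L$ without sampling them. Write
$R^{\le i}=R^1\cup\dots\cup R^i$ and $F_i=\E f(R^{\le i})$.

In round $i$, apply Lemma~\ref{lem:center} to
$g(S)=\E f(S\cup R^{\le i-1})-F_{i-1}$. This function is monotone and submodular,
with $g(\emptyset)=0$ and $g(\{v\})\le\Lambda$. Keep the call with the largest
value of $\sum_j\sum_{u\in T_j}m_uy_u$, and denote its sets and point by $T_j^i$
and $y^i$. With independent uniform thresholds $\theta_{ij}$, define
\[
R^i=\bigcup_{j\le\ell}\{u\in T^i_j:y^i_u/L\ge\theta_{ij}\}.
\]
Each value of $g$ is computed exactly with at most $(n+1)^{L\ell}$ queries.

\begin{lemma}\label{lem:greedy}
$F_L\ge(1-1/e)\bigl((1-3\eps)\OPT^+-2\eps\Lambda\bigr)$. Each $y^i$ lies in $\B$
and violates each linear constraint by at most $1$.
\end{lemma}
\begin{proof}
The second statement holds because $y^i\in K(x,1)$ for some $x\in\mathcal P$.

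For each $j$, consider the event that $\theta_{ij}$ is the only threshold of round
$i$ in $[0,1/L]$. These events are disjoint, and each has probability
$\frac1L(1-\frac1L)^{\ell-1}\ge(1-\eps)/L$. Given the $j$-th event, $R^i$ is a
subset of $T_j^i$ that contains each $u\in T^i_j$ with probability $y^i_u$.
Lemmas~\ref{lem:split}(a) and~\ref{lem:center}, together with $g\ge0$, give
\[
F_i-F_{i-1}=\E g(R^i)\ge\frac{(1-3\eps)\E g(O)-2\eps\Lambda}L .
\]
Monotonicity gives $\E g(O)\ge\OPT^+-F_{i-1}$. With
$Z=(1-3\eps)\OPT^+-2\eps\Lambda$ we obtain $F_i-F_{i-1}\ge(Z-F_{i-1})/L$. Since all
$F_i$ are non-negative, $F_L\ge(1-1/e)Z$.
\end{proof}

\section{Rounding}\label{sec:round}

We first replace $f$ by a minorant whose marginal values vary little. We then move
$x$ to a point where an affine minorant has almost the same value. After that,
Lemma~\ref{lem:linear} applies.

\subsection{Truncating the Marginal Values}

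For $\beta\in\mathbb R_{\ge0}^\N$ let
$f_\beta(S)=\min_{T\subseteq S}\{f(T)+\beta(S\setminus T)\}$. This convolution is
submodular~\cite{Schrijver} and can be evaluated by submodular minimization. If
$f\ge0$, then $0\le f_\beta\le f$. Distinguishing whether $u\in T$ shows the
following. If the marginal values of $u$ under $f$ lie in $[a,a']$, then those
under $f_\beta$ lie in $[\min\{a,\beta_u\},\min\{a',\beta_u\}]$.

\begin{lemma}\label{lem:trunc}
Let $f\ge0$ be submodular, let $x\in[0,1]^\N$, and let $q\ge2$ be an integer. Put
$M=\E\max_{T\subseteq R(x)}f(T)$. With $O(n(n+1)^k)$ queries one can compute
$\beta\ge0$ such that
\[
\beta\cdot x\le3qM,\qquad F_\G^{f_\beta}(x)\ge F_\G^f(x)-q3^{1-q}M .
\]
\end{lemma}
\begin{proof}
Order the groups internally by $x$. The function
$\psi_u(S)=f(u\mid\Pre(u)\cup(S\setminus G(u)))_+$ is non-increasing in $S$. Define
\[
\nu_u(t)=\E\psi_u(R(tx)),\qquad\beta_u=3\int_0^1\nu_u(t/q)\,dt .
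\]
Each $\nu_u$ is a polynomial on $[0,1]$, so $\beta_u$ can be computed exactly.

Give each group an independent uniform time in $[0,1]$. List $R=R(x)$ by these
times, keeping the order inside each group. For $u\in R$, let $\mu_u$ be its
marginal value with respect to the earlier elements of $R$. Submodularity gives
\begin{equation}\label{eq:minorant}
f(T)\ge f(\emptyset)+\mu(T)\quad\text{for }T\subseteq R,\quad
\text{with equality for }T=R .
\end{equation}
Given that $u\in R$ and that its group has time $t$, the variable $(\mu_u)_+$ is
distributed as $\psi_u(R(tx))$. Taking $T=\{u\in R:\mu_u>0\}$
in~\eqref{eq:minorant} yields $\sum_ux_u\int_0^1\nu_u(t)\,dt\le M$. Hence
$\beta\cdot x\le3qM$.

Next, $R(tx)$ can be coupled to contain $q$ independent copies of $R(tx/q)$. This
holds because $q$ times the minimum of $q$ independent uniform thresholds
stochastically dominates one uniform threshold. Markov's inequality for each copy
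gives $\Pr[\psi_u(R(tx))>s]\le(\nu_u(t/q)/s)^q$. Integrating,
\begin{equation}\label{eq:tail}
\E\bigl(\psi_u(R(tx))-3\nu_u(t/q)\bigr)_+\le3^{-q}\cdot3\nu_u(t/q).
\end{equation}
Let $\bar\mu$ be the average of $\mu$ over the times, with $R$ fixed. It also
satisfies~\eqref{eq:minorant}, so
$f_\beta(R)\ge f(R)-\sum_{u\in R}(\bar\mu_u-\beta_u)_+$. By Jensen's inequality over
the times and by~\eqref{eq:tail}, the last sum has expectation at most
$3^{-q}\beta\cdot x\le q3^{1-q}M$.
\end{proof}

\subsection{Linearization}

Pipage rounding uses directions along which the extension is convex. Tight rows
may exclude all such directions. The next lemma shows that $r$ tight rows cost only
about $\sqrt{rP}$, while the available progress is about $P$.

\begin{lemma}\label{lem:direction}
Let $y\in K(x,D)$, $U\subseteq\N$, $P=\sum_{u\in U}\rho(y_u)$ and $r=r(y)$. Let $H$
be symmetric with zero diagonal and non-positive entries, and suppose it satisfies
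Lemma~\ref{lem:taylor}(a). There is a matrix $\Sigma\succeq0$ with range in
$\LL(y)$ such that
\[
\tr\Sigma\le2P,\qquad\tr(A\Sigma A^\top)\le2P,\qquad
\sum_{u\in U}\Sigma_{uu}\ge\frac P2-\frac r4,\qquad
\tr(H\Sigma)\ge-w\sqrt{rP/2}.
\]
\end{lemma}
\begin{proof}
Let $u$ lie in the component $C$. Sum independent Bernoulli variables with means
$y_v$, $v\in C-u$, and subtract the integer $y(C)$. The result $X$ is
integer-valued with mean $-y_u$. From $\E[X(X+1)]\ge0$ we get
\begin{equation}\label{eq:partner}
\rho(y_u)\le\Var(X)=\sum_{v\in C-u}\rho(y_v).
\end{equation}
Set $a_u=\rho(y_u)$ for $u\in U$. On each $C\setminus U$, choose
$a_v\in[0,\rho(y_v)]$ with the largest possible sum not exceeding $a(C\cap U)$.
Then $a(\N)\le2P$. By~\eqref{eq:partner}, $a(C)\ge2a_u$ for all $u\in C\cap U$.

Put $V=\diag(a)$. Let $\Pi_0$ be the orthogonal projection onto
$\{\zeta:(V^{1/2}\zeta)(C)=0\text{ for all }C\}$, and let $\Pi_1$ be the orthogonal
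projection onto its subspace $\{\zeta:V^{1/2}\zeta\in\LL(y)\}$. Then
$\Pi=\Pi_0-\Pi_1$ is an orthogonal projection of rank at most $r$. Take
$\Sigma=V^{1/2}\Pi_1V^{1/2}$. The first two bounds follow from $\Sigma\preceq V$.

The matrix $\Sigma_0=V^{1/2}\Pi_0V^{1/2}$ is block diagonal. Its non-zero blocks
are $\diag(a_C)-a_Ca_C^\top/a(C)$, where $a_C$ is the restriction of $a$ to $C$. So
$(\Sigma_0)_{uu}\ge a_u/2$ on $U$. Since $a_u\le1/4$, the matrix
$\Sigma_0-\Sigma\succeq0$ has trace at most $r/4$. This gives the third bound.

Finally, $\Sigma_0$ is non-positive off the diagonal, so $\tr(H\Sigma_0)\ge0$. Hence
\[
\tr(H\Sigma)\ge-\|\Pi\|_F\,\|V^{1/2}HV^{1/2}\|_F
\ge-\sqrt r\,\Bigl(\sum_ua_u\sum_v\rho(y_v)H_{uv}^2\Bigr)^{1/2}
\ge-w\sqrt{rP/2}.\qedhere
\]
\end{proof}

We follow these directions under a potential function, as is done in deterministic
discrepancy minimization~\cite{LRR}.

\begin{lemma}\label{lem:linearize}
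Let $f$ be submodular with marginal values in $[-\Lambda,\Lambda]$, and put
$c_u=f(u\mid\emptyset)-f(u\mid\N-u)$. Let $x\in\B$ and $\eta\in(0,1)$, and let
$D\ge1$ be an integer. One can compute deterministically a point $y\in K(x,D)$ and
an affine function $\hat h$ such that $\hat h(\one_S)\le f(S)$ for all $S$, and
\[
\hat h(y)\ge F^f_\G(x)-\frac{76}D\sum_uc_u\rho(x_u)-\eta\Lambda .
\]
This takes $(n+1)^k\,\mathrm{poly}(nD/\eta)$ value queries, and polynomial time for
fixed $k$, $D$ and $\eta$.
\end{lemma}
\begin{proof}
We maintain $y\in K(x,D)$ and a submodular $h\le f$, starting from $x$ and $f$. To
\emph{retire} $u$ means to replace $h(S)$ by
\[
\begin{cases}
h(S-u)+f(u\mid\N-u)\,\one[u\in S]&\text{if }y_u\le1/2,\\
h(S+u)-f(u\mid\emptyset)\,\one[u\notin S]&\text{if }y_u>1/2.
\end{cases}
\]
The new function is a submodular minorant of $h$. The marginal value of $u$ becomes
constant, and no other range of marginal values grows. The value $F^h_\G(y)$ falls
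by at most $c_u\min\{y_u,1-y_u\}\le2c_u\rho(y_u)$. A retired coordinate may still
move. When all elements are retired, $F_\G^h$ is affine, and we return it as
$\hat h$.

First retire all $u$ with $c_u\le\eta\Lambda/n$. This loses at most $\eta\Lambda/2$.
For $j\ge0$ put $w_j=2^{1-j}\Lambda$, and divide the remaining elements into classes
$U_j=\{u:w_j/2<c_u\le w_j\}$. Write $P_j(y)=\sum_{u\in U_j}\rho(y_u)$. Phase $j$
moves $y$ until $P_j(y)\le Q(y)/D^2$ and then retires $U_j$. Using $h$ and $y$ at
the start of phase $j$, define
\[
\Theta_j=F^h_\G(y)-\frac{4w_j}DQ(y)-\frac{38}D\sum_{i\ge j}w_iP_i(y).
\]
Clearly $\Theta_{j+1}\ge\Theta_j$ if $U_j$ is empty. We show that otherwise
$\Theta_{j+1}\ge\Theta_j-\eta\Lambda/(2n)$. This proves the value bound, since at
most $n$ classes are non-empty, $Q(x)=0$, and $w_j<2c_u$ on $U_j$.

Fix a phase and write $w,U,P$ for $w_j,U_j,P_j$. The function $h$ satisfies the
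hypothesis of Lemma~\ref{lem:taylor}.

\emph{Smoothing the ties.} Identify $\N$ with $\{1,\dots,n\}$. Put
$\gamma=\eta/(4n^2)$, $W=16Dn^3$ and $s_0=\gamma/(4Wn^2)$. Define
\[
y^{(\omega)}_u=(1-\gamma)y_u+\frac{\gamma\omega u}{Wn},\qquad
\bar F(y)=\frac1W\sum_{\omega=1}^WF^h_\G(y^{(\omega)}).
\]
Then $|\bar F-F^h_\G|\le\gamma n\Lambda=\eta\Lambda/(4n)$. Let $\bar g$ and $\bar H$
be the averages of $(1-\gamma)g$ and $(1-\gamma)^2H$, where $g$ and $H$ come from
Lemma~\ref{lem:taylor} at the points $y^{(\omega)}$. Concavity gives
$\rho(y^{(\omega)}_v)\ge(1-\gamma)\rho(y_v)$. So $\bar H$ satisfies the hypotheses
of Lemma~\ref{lem:direction} at $y$.

Let $\|z\|\le s_0$ and $y+z\in[0,1]^\N$. For $u\ne v$, the numbers
$y^{(\omega)}_u-y^{(\omega)}_v$ form an arithmetic progression with gap at least
$\gamma/(Wn)>2\|z\|_1$. Hence replacing $y$ by $y+z$ changes the orders for at most
$n^2/2$ values of $\omega$. Use Lemma~\ref{lem:taylor}(b) for these values and (c)
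for the others. The average error relative to the quadratic expansion is at most
$(n^2/W+\|z\|_1)w\|z\|_1^2\le2n^3w\|z\|^2/W$. Thus
\begin{equation}\label{eq:smooth}
\bar F(y+z)\ge\bar F(y)+\bar g\cdot z+\tfrac12z^\top\bar Hz-\frac w{8D}\|z\|^2 .
\end{equation}

\emph{One step.} For integers $\lambda\ge1$ define the following functions of $y$:
\[
\Psi_\lambda=\bar F-\frac wD\Bigl[(36+2\lambda)P+\Bigl(2+\frac2\lambda\Bigr)Q\Bigr]
-\frac{38}D\sum_{i>j}w_iP_i,\qquad\Psi=\sup_\lambda\Psi_\lambda .
\]
Taking $\lambda=1$ shows that $\Psi\ge\Theta_j-\eta\Lambda/(4n)$ at the start of
the phase.

Suppose $P>Q/D^2$ at the current point. The supremum is then attained at some
$\lambda\le D$. Comparing $\lambda$ with $2\lambda$ gives $Q\le2\lambda^2P$.
By~\eqref{eq:tight}, $r<P$ and $\sqrt{rP/2}\le\lambda P/D$. By~\eqref{eq:smooth} and
the concavity of the $P_i$, there is an explicit vector $p$ such that
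\[
\Psi(y+z)\ge\Psi_\lambda(y+z)\ge\Psi(y)+p\cdot z+z^\top Bz-\frac w{8D}\|z\|^2,
\]
where
\[
B=\tfrac12\bar H+\frac wD\bigl[(36+2\lambda)I_U-4A^\top A\bigr]
\]
and $I_U$ is the coordinate projection onto $U$. The matrix $\Sigma\ne0$ of
Lemma~\ref{lem:direction} satisfies
\[
\tr(B\Sigma)\ge\frac wD\Bigl[-\frac{\lambda P}2+(36+2\lambda)\frac P4-8P\Bigr]
=\frac{wP}D\ge\frac w{2D}\tr\Sigma .
\]
So the quadratic form $B$, restricted to $\LL(y)$, has an eigenvalue at least
$w/(2D)$.

Compute $z\in\LL(y)$ with $s_0/2\le\|z\|\le s_0$ and
$z^\top Bz\ge\frac w{4D}\|z\|^2$, and choose its sign so that $p\cdot z\ge0$. Move
to $y+tz$ for the largest feasible $t\le1$. This raises $\Psi$ by at least
$t^2ws_0^2/(32D)$. At most $n$ steps have $t<1$, since each lowers $\dim\LL(y)$.
The range of $\Psi$ has length $\mathrm{poly}(n)\Lambda$, and $w\ge\eta\Lambda/n$.
So the phase ends after $\mathrm{poly}(nD/\eta)$ steps.

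\emph{The end of the phase.} Now $P\le Q/D^2$, so
$\lambda P+Q/\lambda\ge2\sqrt{PQ}\ge2DP$ for every $\lambda$. Therefore
\[
\Psi\le\bar F-4wP-\frac{4w_{j+1}}DQ-\frac{38}D\sum_{i>j}w_iP_i .
\]
Retiring $U$ costs at most $2wP$. Hence
$\Theta_{j+1}\ge\Psi-\eta\Lambda/(4n)\ge\Theta_j-\eta\Lambda/(2n)$, as required.

It remains to bound the encoding lengths. The slack between $w/(2D)$ and $w/(4D)$
lets us take $z$ to be $2^{-b}$ times an integer combination of an integer basis of
$\LL(y)$, for one fixed polynomially bounded $b$. Steps with $t=1$ then introduce no
denominator other than $2^b$. Each of the at most $n$ other steps adds polynomially
many bits to the common denominator of $y$.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Put $q=\lceil\log_2(24/\eps)\rceil$, $D=\lceil1000q/\eps\rceil$ and $\eta=\eps/4$.
Then $q3^{1-q}\le3\cdot2^{-q}\le\eps/8$.

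For general $f$, restrict the instance to $\supp(x)$ and let $M^*=\max_Tf(T)$. Apply
Lemma~\ref{lem:trunc} to $f$ and $x$, obtaining $\beta$. Apply it again to
$S\mapsto f_\beta(\N\setminus S)$ and $\one-x$, obtaining $\beta'$, and take
complements once more. The set $\N\setminus R(x)$ is distributed as $R(\one-x)$. So
we obtain a submodular $f'$ with $0\le f'\le f$ and
$F^{f'}_\G(x)\ge F^f_\G(x)-\eps M^*/4$.

The marginal values of $u$ under $f'$ lie in $[-\beta'_u,\beta_u]$. For $f'$ we
therefore have
\[
\sum_uc_u\rho(x_u)\le\beta\cdot x+\beta'\cdot(\one-x)\le6qM^* .
\]
Lemma~\ref{lem:linearize}, with the largest absolute marginal value
$\Lambda\le M^*$, loses at most $\eps M^*/2+\eps M^*/4$ more. Applying
Lemma~\ref{lem:linear} to $y$ and $\hat h$ gives a base $S$ with
\[
f(S)\ge\hat h(y)\ge F^f_\G(x)-\eps M^*,\qquad\|A(\one_S-x)\|_\infty\le D+2\alpha_1 .
\]

For monotone $f$, truncate only once. Here $M=F_\G^f(x)$, and the marginal values of
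$u$ under $f_\beta$ lie in $[0,\beta_u]$. The same steps give a base of value at
least $(1-\eps/2)F^f_\G(x)-\eps\Lambda/4$, where $\Lambda=\max_uf(u\mid\emptyset)$.

We also compute a second base. Let $u$ attain $\Lambda$. Exchanging $u$ into every
base of a convex decomposition of $x$ shows that $K(x,2)$ contains a point with
$y_u=1$. Find such a point by linear programming and apply Lemma~\ref{lem:linear}
with $c=\mathbf e_u$. This base has value at least $f(\{u\})\ge\Lambda$. The better
of the two bases satisfies both guarantees, whether or not $\Lambda\le F_\G^f(x)$.

Undoing the scaling of $A$ gives the stated violation in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the ratio $1-1/e-4\eps$ for $\eps\le1/8$, which suffices after rescaling
$\eps$. Run the algorithm of Section~\ref{sec:opt}. Replace each $u$ by $L$ parallel
copies $(u,i)$, each with the column of $u$. Evaluate $f$ on a set of copies through
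its projection to $\N$. This function is again monotone and submodular.

The point $\tilde x_{(u,i)}=y^i_u/L$ is an average of $L$ points of the new base
polytope. It violates each linear constraint by at most $1$. Take the sets
$T^i_j\times\{i\}$ as groups, with one further group for all other copies. There are
at most $L\ell+1=O(\eps^{-7})$ groups, and monotonicity gives
$F_\G(\tilde x)\ge F_L$.

Apply Theorem~\ref{thm:round} and project its output to a base $S$ of $\M$.
Projection preserves the value and all row sums, so the violation is as claimed. We
have $f(S)\ge\Lambda$ and $f(S)\ge(1-\eps)F_L$. Lemma~\ref{lem:greedy} gives
\[
f(S)\ge(1-1/e)(1-4\eps)\OPT^+-2\eps f(S).
\]
Hence $f(S)\ge(1-1/e)(1-6\eps)\OPT^+\ge(1-1/e-4\eps)\OPT^+$. The algorithm computes
$\mathrm{poly}(n/\eps)$ expectations, each with $n^{\mathrm{poly}(1/\eps)}$ value
queries. All other work is polynomial for fixed $\eps$.
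\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $\alpha_1\le\Delta$ and $\alpha_2\le\sqrt\Delta$. To handle independent sets,
add $\mathrm{rank}(\M)$ free dummy elements with zero columns and zero marginal
values, and truncate to the original rank. This proves the first part. For the
second, replace $\overline b$ by $(1-\eps)\overline b$. Choosing an optimal set with
probability $1-\eps$, and the empty set otherwise, shows that the new benchmark is at
least $1-\eps$ times the original optimum. The slack $\eps\overline b_i\ge\Gamma$
absorbs the violation.
\end{proof}

\section{A Lower Bound for Rounding}\label{sec:lower}

The objective below rewards the imbalance that independent sampling creates in each
row. A concave function of the cardinality restores submodularity.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor(2000\eps)^{-2}\rfloor$ and $\Delta=\lceil64\ln n\rceil$. Take as
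ground set $n$ words in $\{1,\dots,8\}^\Delta$, any two of which agree in at most
$\Delta/4$ positions. Random words have this property with positive probability, by
Hoeffding's inequality. The rows of $A$ are the $8\Delta$ sets
$E_{i,a}=\{u:u_i=a\}$.

For $z\in\mathbb R^\N$ put $s=z(\N)$ and
\[
\phi(z)=\frac n\Delta\sum_{i,a}\Bigl(1-\cos\frac{z(E_{i,a})}{\sqrt n}\Bigr).
\]
Then $0\le\phi\le16n$, $|\partial_u\phi|\le\sqrt n$, and
$|\partial_u\partial_v\phi|\le1/4$ for $u\ne v$. Let $\sigma=20\sqrt n$ and
$I=[-\pi\sigma/2,\pi\sigma/2]$. Let $\xi(s)=\cos^2(s/\sigma)$ on $I$, and
$\xi(s)=0$ outside $I$. Let $\kappa(s)=s^2/2$ on $I$, continued along its tangent
lines. Define the continuously differentiable function
\[
f_0(z)=\phi(z)\xi(s)-\kappa(s)/2 .
\]
For $s$ in the interior of $I$ and $u\ne v$,
\[
\partial_u\partial_vf_0\le\frac14+\frac{2\sqrt n}\sigma+\frac{32n}{\sigma^2}-\frac12<0 .
\]
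Outside $I$ this derivative is zero. Also
$|\partial_uf_0|\le\sqrt n+16n/\sigma+\pi\sigma/4\le18\sqrt n$. Therefore
\[
f(S)=f_0(\one_S-x)-f_0(-x)+18\sqrt n\,|S|
\]
is non-negative, monotone and submodular, and it is at most $36n^{3/2}$.

Let $S$ be uniformly random and $z=\one_S-x$. For each row $E$,
\[
\E\cos\frac{z(E)}{\sqrt n}=\Bigl(\cos\frac1{2\sqrt n}\Bigr)^{|E|}
\le e^{-|E|/(8n)}\le1-\frac{|E|}{9n}.
\]
So $\E\phi\ge n/9$. Using $\E s^2=n/4$, $1-\xi(s)\le s^2/\sigma^2$ and
$\kappa(s)\le s^2/2$, we get
\[
\E f_0(z)\ge\frac n9-\frac n{100}-\frac n{16}\ge\frac n{26}.
\]
Now fix $S$ with $\|A(\one_S-x)\|_\infty\le c\sqrt n$, where $c=10^{-4}$. Then
$f_0\le\phi\le4c^2n$ and $|s|\le8c\sqrt n$. Hence
\[
f(S)-F(x)\le4c^2n+144cn-\frac n{26}\le-\frac n{50}.
\]
Thus $f(S)\le(1-\frac1{1800\sqrt n})F(x)<(1-\eps)F(x)$. Every set of value at least
$(1-\eps)F(x)$ must have violation more than $c\sqrt n=\Omega(1/\eps)$.
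\end{proof}

Pairing each element with a dummy element makes $x$ a fractional base of a partition
matroid. On this instance, Theorem~\ref{thm:round} with singleton groups gives
violation $O(\eps^{-1}\log^{3/2}(1/\eps))$.

\section{Conclusion}\label{sec:conc}

For monotone objectives, the ratio $1-1/e-\eps$ can be reached deterministically over
matroid bases with any number of sparse two-sided constraints. The violation exceeds
that of the linear rounding in Lemma~\ref{lem:linear} by
$O(\alpha_2\eps^{-1}\log(1/\eps))$.

Three questions remain. The first is whether the query complexity can be reduced to
$O_\eps(1)\cdot\mathrm{poly}(n)$. The second is whether the loss in
Theorem~\ref{thm:round} can be made multiplicative for non-monotone functions. The
third is whether every polynomial-query algorithm with ratio $1-1/e-\eps$ needs a
violation that grows as $\eps$ tends to zero.

\end{document}
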